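# Bits Versus Expansion for Monotone Message Passing Decoders of LDPC Codes Over the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the expansion that a Tanner graph needs for guaranteed error correction depends on the number of bits in the decoder's messages. The decoders use the min-sum rule at check nodes and any symmetric, monotone, time-invariant rule at variable nodes. The codes have column weight $\gamma$ and arbitrary row weights between $2$ and $\rho$. For small $\eta$, $\gamma\ge\eta^{-2}$ and $4\le\rho\le\gamma^2$, we prove that
$$3\log_2(1/\eta)+\log_2\log_2\rho+O(1)$$
bits per message are necessary and sufficient to correct a linear number of errors on every graph of expansion $\frac12+\eta$. Below the lower bound, every such decoder fails on a bounded number of errors in arbitrarily long expanding codes. We also find the expansion thresholds of one-bit, ternary and two-bit decoders. Up to $O(1/\gamma)$, they are $3/4$, $(5-\sqrt5)/4=0.6909\ldots$ and the cubic irrational $0.6728\ldots$. Five message values suffice at any expansion above $\frac23+\frac1{3\gamma}$.

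## I. Introduction

The worst-case analysis of low-density parity-check (LDPC) codes [1] rests largely on expansion. A Tanner graph of column weight $\gamma$ has expansion $\delta$ if every small set $S$ of variable nodes has at least $\delta\gamma|S|$ neighbors. Sipser and Spielman [2] proved that bit flipping corrects a linear number of errors when $\delta>3/4$. Burshtein and Miller [3] extended this approach to message passing, again with expansion above $3/4$, and Korada and Urbanke [4] used related arguments to compare the limits of large length and many iterations. Other algorithms need less. Feldman *et al.* [5] showed that $\delta>\frac23+\frac1{3\gamma}$ is enough for linear programming decoding. Viderman [6] reached $\frac23-\frac1{6\gamma}$ by locating and erasing suspect bits, and showed that $\delta=1/2$ does not guarantee the correction of one error. The gap between these values is discussed in [7], [8].

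A second line of work asks what is gained by enlarging the message alphabet on the binary symmetric channel. Richardson and Urbanke [9] analyzed a ternary decoder. Sassatelli, Chilappagari, Vasić and Declercq [10] introduced a class of two-bit decoders, and showed that one of them corrects three errors under weaker expansion conditions than those known for the Gallager B algorithm. Planjery *et al.* [11] developed the general class of finite alphabet iterative decoders, and Zhang and Siegel [12] linked error floors to the limited range of quantized messages. The conclusion of [10] asks for a general expression of the expansion conditions in terms of the number of quantization bits.

In this paper, we answer this question for the correction of a linear number of errors at large column weight. We work with the *monotone* decoders of Section II, which include those of [10], and with codes whose row weights lie between $2$ and $\rho$. Our contributions are the following.

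(a) The smallest alphabet that works on all graphs of expansion $\frac12+\eta$ has $\Theta(\eta^{-3}\log\rho)$ symbols, provided that $\eta\le1/5000$, $\gamma\ge\eta^{-2}$ and $4\le\rho\le\gamma^2$. Up to a constant factor, every three further bits halve the distance to expansion $1/2$.

(b) For two, three and four symbols, we find the required expansion up to $O(1/\gamma)$. Five symbols attain the expansion condition of [5].

The lower bounds hold for every decoder in the class. They use graphs with many rows of weight two, and we do not claim them for graphs whose rows all have weight exactly $\rho$.

The closest result in spirit that we know is due to Jain *et al.* [13]. They bound the loss caused by a finite alphabet in reconstruction on trees between two powers of the alphabet size. Their noise is random and their methods are different. Our proofs borrow the growth of a suspect set from [6], the assignment of private checks to variables from [5], and the use of graph covers from [14]. The clipped differences in our decoder resemble Huber's estimator [15].

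Section II defines the decoders. Section III states the main theorem and constructs the decoder that attains it. Section IV treats small alphabets, and Section V concludes. The proofs of necessity are in the Appendix.

## II. The Class of Monotone Decoders

Our Tanner graphs have $n$ variable nodes of degree $\gamma\ge2$, and check nodes of degrees between $2$ and $\rho$. The set of neighbors of a node $u$ is $\mathcal N(u)$. The bit received at $v$ is written $y_v=+1$ for $0$ and $y_v=-1$ for $1$.

The message alphabet is a set $\mathcal M=-\mathcal M$ of $q\ge2$ real numbers. Its largest symbol is $L$, and its largest nonpositive symbol is $o$. For a symbol $x<L$, let $\bar x$ be the negative of the next larger symbol. The map $x\mapsto\bar x$ is an involution. We write $x^+=\max(x,0)$.

As in [10], $\omega_j(v,c)$ and $\varpi_j(c,v)$ are the messages sent by variable and check nodes in iteration $j$. For a fixed symbol $w_1\ge0$, the rules are
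$$\omega_1(v,c)=y_vw_1,\qquad \varpi_j(c,v)=\prod_{u\in\mathcal N(c)\setminus v}\operatorname{sign}\omega_j(u,c)\cdot\min_{u\in\mathcal N(c)\setminus v}|\omega_j(u,c)|,$$
$$\omega_{j+1}(v,c)=\Phi\big(y_v;(\varpi_j(c',v))_{c'\in\mathcal N(v)\setminus c}\big).$$
The decision on $v$ is a function $\Psi$, with values $\pm1$, of $y_v$ and all $\gamma$ incoming messages.

**Definition 1.** The decoder is *monotone* if $\Phi$ and $\Psi$ are nondecreasing in every argument, change sign when all arguments do, and are invariant under permutations of the messages.

These are essentially the class-A decoders of [11]. They include Gallager's algorithms with a fixed majority-type threshold, the $(C,S,W)$ decoders of [10], and saturated min-sum decoders. The rules may depend on $\gamma$, $\rho$ and the target expansion, but not on the iteration. By symmetry, we may assume that the all-zero codeword is sent. An error pattern is *corrected* if all decisions are right from some iteration on.

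## III. Guaranteed Correction of a Linear Number of Errors

**Definition 2.** A Tanner graph is an $(n_0,\delta)$-*expander* if every set $S$ of at most $n_0$ variables has at least $\delta\gamma|S|$ neighbors. Fix $\gamma$ and $\rho$.

- A decoder *succeeds at expansion* $\delta$ if, for each $\alpha>0$, there is $\beta>0$ such that it corrects every pattern of at most $\beta n$ errors on every sufficiently long $(\alpha n,\delta)$-expander.
- It is *trapped at expansion* $\delta$ if, for some constants $\alpha>0$ and $t$, there are arbitrarily long $(\alpha n,\delta)$-expanders without 4-cycles on which a pattern of at most $t$ errors causes a wrong decision in every iteration.

Our main result is the following.

**Theorem 1.**

(a) *Let $0<\eta<1/2$, $\gamma\ge1/\eta$ and $\rho\ge3$. There is a monotone decoder with $2\lceil216\,\eta^{-3}\ln\rho\rceil$ symbols that succeeds at expansion $\frac12+\eta$.*

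(b) *Let $0<\eta\le1/5000$, and let $r$ be odd with $3\le r\le\min(\rho-1,\eta\gamma/448)$. Every monotone decoder with at most $10^{-7}\eta^{-3}\ln r$ symbols is trapped at expansion $\frac12+\eta$.*

*In particular, if $\eta\le1/5000$, $\gamma\ge\eta^{-2}$ and $4\le\rho\le\gamma^2$, the least alphabet size of a monotone decoder that succeeds at expansion $\frac12+\eta$ is $\Theta(\eta^{-3}\log\rho)$, with absolute implied constants.*

For the last statement, note that $\eta\gamma\ge\sqrt\gamma\ge\max(5000,\rho^{1/4})$. Hence an admissible $r$ exists, and the largest one satisfies $\ln r=\Omega(\ln\rho)$.

*Proof of sufficiency.* We first reduce the analysis of a decoder to one inequality at each kind of node.

**Lemma 1.** *Consider a monotone decoder with $w_1=L$ that decides by the sign of the sum of the incoming messages, using $y_v$ to break ties. Let $\kappa\ge0$. Let $\Lambda:\mathcal M\to[0,1]$ be nonincreasing and vanish exactly at $L$. Let $A:\mathcal M^2\to(-\infty,2]$ be nondecreasing in its second argument, with $A(L,\cdot)=0$. Assume:*

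(V) *If $\Phi(y;m_1,\dots,m_{\gamma-1})=x<L$, then $\sum_{i=1}^\gamma A(x,m_i)\le\kappa\gamma\Lambda(x)$ for every $m_\gamma$.*

(C) *If $x_1\le\dots\le x_d$ and $2\le d\le\rho$, then*
$$A(x_1,x_2)+\sum_{i\ge2}A(x_i,x_1)\ge\Lambda(x_1)-\sum_{i\ge2}\Lambda(x_i).$$

*Suppose that $2\delta-1>\kappa$, and put $\beta=\frac12(2\delta-1-\kappa)\min_{x<L}\Lambda(x)$. On an $(n_0,\delta)$-expander, the decoder corrects any $t\le\beta(n_0-1)$ errors within $O_{q,\beta}(\log(t+2))$ iterations.*

*Proof.* For $X\in\mathcal M^n$, let $S(X)=\{v:X_v<L\}$ and $X_{c\setminus v}=\min_{u\in\mathcal N(c)\setminus v}X_u$. Let $T(X)_v$ be the least value of $\Phi(-1;\cdot)$ on any $\gamma-1$ of the numbers $X_{c\setminus v}$, $c\in\mathcal N(v)$. The map $T$ is monotone. The output of a check is at least its smallest input. Hence, if each $v$ sends messages at least $X_v$ in one iteration, it sends messages at least $T(X)_v$ in the next.

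Call $v\in S(X)$ *held* if
$$\sum_{c\in\mathcal N(v)}A(X_v,X_{c\setminus v})\le\kappa\gamma\Lambda(X_v).$$
By (V), $v$ is held if $T(X)_v=X_v$. It remains held when other coordinates decrease.

Suppose that $|S(X)|\le n_0$. Applying expansion to the sets $\{v:\Lambda(X_v)>u\}$ and integrating over $u>0$ gives
$$\sum_c\max_{v\in\mathcal N(c)}\Lambda(X_v)\ge\delta\gamma\sum_v\Lambda(X_v).$$
Summing (C) over the checks therefore gives
$$\sum_v\sum_{c\in\mathcal N(v)}A(X_v,X_{c\setminus v})\ge(2\delta-1)\gamma\sum_v\Lambda(X_v).$$
Each variable contributes at most $2\gamma$ to the left side. Consequently,
$$\text{at least }\beta|S(X)|\text{ variables of }S(X)\text{ are not held.}\tag{1}$$

Start with $X=-L$ on the errors and $X=L$ elsewhere. While some $v$ has $T(X)_v<X_v$, replace that one coordinate by $T(X)_v$. As $T(X)_v$ does not depend on $X_v$, this makes $v$ held. So only the $t$ erroneous variables can lie in $S(X)$ without being held. By (1), $|S(X)|\le n_0$ implies $|S(X)|\le t/\beta\le n_0-1$. Since $S(X)$ gains at most one element per step, this bound holds throughout.

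The process ends at a state $X$ that bounds the initial messages from below and satisfies $T(X)\ge X$. The states $T^j(X)$ are then nondecreasing. By (1), at least a fraction $\beta$ of their coordinates below $L$ increase at each step. The number of pairs $(v,x)$ with $x\in\mathcal M$ and $x>T^j(X)_v$ thus shrinks by a factor of at most $1-\beta/q$ per step. It starts at no more than $qt/\beta$. Once it is zero, all messages equal $L$. ∎

The next lemma builds a variable node rule from linear tests.

**Lemma 2.** *For each symbol $x<L$, let $\sigma_x:\mathcal M\to\mathbb R$ be nondecreasing, with $\sigma_{\bar x}(-m)=-\sigma_x(m)$. There is a rule $\Phi$ as in Definition 1 such that $\Phi(y;\mathbf m)=x<L$ implies $\sum_i\sigma_x(m_i)\le0$.*

*Proof.* Put $S_x=\iota y+\sum_i\sigma_x(m_i)$ and $D=S_o+S_{\bar o}$, where $\iota>0$ is so small that it only breaks ties. These quantities never vanish, and $S_{\bar x}(-y,-\mathbf m)=-S_x(y,\mathbf m)$.

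If $D>0$, output the least symbol $x\ge0$ with $S_x<0$, or $L$ if there is none. If $D<0$, output $-\Phi(-y;-\mathbf m)$. This rule is odd, monotone and permutation invariant.

It remains to show that $S_x<0$ when $D<0$ and the output is $x$. If $x<o$, then $\bar x$ is a nonnegative symbol below $-x$. So $S_{\bar x}(-y,-\mathbf m)>0$, which is the claim. If $x=o\ne0$, then $\bar o=o$ and $S_o=D/2<0$. If $x=o=0$, then $S_0(-y,-\mathbf m)<0$, so $S_{\bar0}>0$ and $S_0<D<0$. ∎

We now define the decoder. Let $a=\eta/6$, $L=\lceil a^{-3}\ln\rho\rceil$ and $\mathcal M=\{\pm1,\dots,\pm L\}$. For $x,m\in[-L,L]$, let $\Delta(x,m)$ be the distance from $0$ to the interval with endpoints $x$ and $m$, and set
$$F(x,m)=\Big(1-\frac{\Delta(x,m)}L\Big)\max\big(-1,\min(1,a(m-x))\big).$$
Then $F(m,x)=F(-x,-m)=-F(x,m)$, and $F$ is nondecreasing in $m$. Also, $|F(x+1,m)-F(x,m)|\le a+1/L\le2a$. Apply Lemma 2 with
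$$\sigma_x(m)=\begin{cases}F(x,m)+2a,&x\ge1,\\F(0,m),&x=-1,\\F(x+1,m)-2a,&x\le-2.\end{cases}$$
Initialize and decide as in Lemma 1, and take
$$g(x)=\exp(-a^2x^+),\qquad\Lambda(x)=g(x)(1-x^+/L),\qquad A(x,m)=g(x)(F(x,m)+a)\quad(x<L).$$

*Condition (V).* If $x>0$, then $\sum_{i<\gamma}F(x,m_i)\le-2a(\gamma-1)$ and $F(x,m_\gamma)\le1-x/L$. Hence $\sum_{i\le\gamma}A(x,m_i)\le\Lambda(x)$. If $x<0$, then $\sum_{i<\gamma}F(x,m_i)\le4a(\gamma-1)$. Hence $\sum_{i\le\gamma}A(x,m_i)\le5a\gamma+1$, while $\Lambda(x)=1$. So (V) holds with $\kappa=5a+1/\gamma<2\eta$.

*Condition (C).* We may assume that $x_1<L$. Write
$$g_1=g(x_1),\qquad D_i=x_i^+-x_1^+,\qquad\chi_i=\min(1,a(x_i-x_1)).$$
We claim that, for $i\ge2$,
$$A(x_i,x_1)\ge-\chi_i\Lambda(x_i)-\frac{ag_1}{2\rho}.\tag{2}$$
This is immediate if $x_i<0$ or $x_i=L$. Otherwise,
$$A(x_i,x_1)=-\chi_i\Lambda(x_i)+g(x_i)(a-\chi_iD_i/L).$$
The last term can be negative only if $D_i=aL+u$ with $u>0$. Its absolute value is then at most
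$$g_1\exp(-a^3L)\,\frac{u\exp(-a^2u)}L\le\frac{g_1}{2\rho a^2L}\le\frac{ag_1}{2\rho},$$
which proves (2).

If $x_2<0$, then $A(x_1,x_2)+A(x_2,x_1)=2a$ and $\Lambda(x_1)=\Lambda(x_2)$. Using (2) for $i\ge3$ gives (C).

If $x_2>0$, then $A(x_1,x_2)=\chi_2\Lambda(x_1)+ag_1$. By (2), it suffices to show that
$$(1-\chi_2)\big(\Lambda(x_1)-\Lambda(x_2)\big)\le ag_1/2.$$
When $\chi_2<1$, we have $\Lambda(x_1)-\Lambda(x_2)\le g_1(a^2+1/L)D_2\le2a\chi_2g_1$. The bound follows from $\chi_2(1-\chi_2)\le1/4$.

Lemma 1 now proves Theorem 1(a). ∎

*Remark.* The construction indicates where the exponent $3$ comes from. Differences are clipped at $1/a$ symbols. Across such a window, $g$ falls by a fraction of about $a$, so it needs $a^{-2}\ln\rho$ symbols to fall by a factor $\rho$. Over that longer range, $1-x/L$ falls by only about $a$, and it has to fall from $1$ to $0$. The Appendix shows that corresponding restrictions bind every monotone decoder.

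Lemma 1 also gives conditions of the kind sought in [10] for any number $t$ of errors: it is enough that all sets of at most $t/\beta+1$ variables expand by $\delta$. For the decoder above, $\beta=\rho^{-O(1/\eta)}$ is very small. It is much larger for the decoders of the next section.

## IV. Thresholds of Decoders With Small Alphabets

Let $\varepsilon_2=1/4$, $\varepsilon_3=(\sqrt5-1)/4$ and $\varepsilon_5=1/3$. Let $\varepsilon_4=0.3271\ldots$ be the real root of the increasing polynomial $16\varepsilon^3-20\varepsilon^2+14\varepsilon-3$. Put $\delta_q=1-\varepsilon_q$.

**Theorem 2.** *Let $\rho\ge2$.*

(a) *For $q\in\{2,3,4,5\}$, there is a monotone decoder with $q$ symbols, independent of $\rho$, that succeeds at every expansion $\delta>\delta_q+\varepsilon_q/\gamma$. It corrects $(\delta-\delta_q-\varepsilon_q/\gamma)(n_0-1)$ errors on every $(n_0,\delta)$-expander.*

(b) *For $q\in\{2,3,4\}$ and $\frac12<\delta<\delta_q-224/\gamma$, every monotone decoder with at most $q$ symbols is trapped at expansion $\delta$.*

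*Proof of sufficiency.* Write $\varepsilon=\varepsilon_q$, $u=\frac{1-3\varepsilon}{1-2\varepsilon}$ and $u'=\frac u{1-2\varepsilon}$. Table I lists a weight $\tau_x$ and a function $b_x$ for each $x<L$. Both $x$ and the argument of $b_x$ run in increasing order.

**Table I.** Decoders with at most five symbols.

| $q$ | $\delta_q$ | $\tau_x$ | $b_x$ |
|---|---|---|---|
| 2 | $0.75$ | $\frac12$ | $(\frac12,0)$ |
| 3 | $0.6909\ldots$ | $2\varepsilon,\ 1-2\varepsilon$ | $(\frac12,u,0)$, $(1-u,\frac12,0)$ |
| 4 | $0.6728\ldots$ | $2\varepsilon,\ \frac12,\ 1-2\varepsilon$ | $(\frac12,1-2\varepsilon,u,0)$, $(2\varepsilon,\frac12,u',0)$, $(1-u,1-u',\frac12,0)$ |
| 5 | $0.6666\ldots$ | $\frac23,\ \frac12,\ \frac12,\ \frac13$ | $(\frac12,\frac13,\frac13,0,0)$, $(\frac23,\frac12,\frac13,0,0)$, $(\frac23,\frac23,\frac12,\frac13,0)$, $(1,1,\frac23,\frac12,0)$ |

Each $b_x$ is nonincreasing, has values in $[0,1]$ and vanishes at $L$. For all $x,z<L$ and all $m$, substitution gives
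$$b_x(z)+b_z(x)=1,\qquad\tau_x+\tau_{\bar x}=1,\qquad\tau_xb_x(m)+\tau_{\bar x}b_{\bar x}(-m)\ge\varepsilon.\tag{3}$$
Here the definition of $\varepsilon_3$ enters as $2\varepsilon u+(1-2\varepsilon)/2=\varepsilon$, and that of $\varepsilon_4$ as $u'=2\varepsilon-\frac12$.

Apply Lemma 2 with
$$\sigma_x(m)=\tau_{\bar x}(b_{\bar x}(-m)-\varepsilon)-\tau_x(b_x(m)-\varepsilon).$$
By (3), $\sigma_x(m)\ge-2\tau_x(b_x(m)-\varepsilon)$. So an output $x<L$ implies $\sum_{i<\gamma}b_x(m_i)\ge\varepsilon(\gamma-1)$.

For $x<L$, take $\Lambda(x)=1$ and $A(x,m)=1-2b_x(m)$. Then (V) holds with $\kappa=1-2\varepsilon(1-1/\gamma)$. Condition (C) follows from $A\ge-1$ together with $A(x,L)=1$ and $A(x,z)=-A(z,x)$ for $x,z<L$. Lemma 1 applies with $\beta=\delta-\delta_q-\varepsilon/\gamma$. ∎

## V. Conclusion

For monotone decoders and codes with arbitrary row weights up to $\rho$, we have related message precision to the expansion needed for guaranteed error correction. At large column weight, a second bit lowers the threshold from $0.75$ to $0.6728\ldots$. In the degree range of Theorem 1, coming within $\eta$ of $1/2$ costs $3\log_2(1/\eta)+\log_2\log_2\rho+O(1)$ bits.

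We have not determined the lowest expansion attainable with an alphabet independent of $\rho$; it may be $2/3$. It also remains open whether the lower bounds persist for row-regular graphs, or for rules that are non-monotone or change with the iteration.

## Appendix

This Appendix proves Theorems 1(b) and 2(b). We express the construction of a trapping set as a linear feasibility problem. If a decoder is not trapped, duality yields functions much like those of Table I. We then show that such functions require many symbols.

Put $\varepsilon=1-\delta$ and $h=\lfloor\varepsilon\gamma\rfloor$. Throughout, $r$ is a positive odd integer and
$$\tfrac14<\varepsilon<\tfrac12,\qquad r\le\rho-1,\qquad56r/\gamma\le\zeta<\tfrac1{16}.$$
In particular, $3\le h<\gamma/2$.

### A. Trapping sets and their dual

Let $w_{j+1}=\Phi(1;w_j,\dots,w_j)$. This sequence is nonnegative and monotone, and it equals a constant $w$ for $j\ge q$. By induction, all messages in iteration $j$ have magnitude at most $w_j$.

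A *label* is a triple $(k,m,f)$, where $k,m\in\mathcal M\cap[-w,w]$ and $f\in\{0,1\}$. It stands for an edge on which the variable sends at most $k$ and receives at most $m$. The label is *marked* if $f=1$.

A *variable pattern of level* $k$ is a multiset of $\gamma$ labels $(k,m_i,f_i)$ such that:

- $\Phi(-1;\cdot)\le k$ on any $\gamma-1$ of the $m_i$;
- at most $h$ labels are marked, and each marked label has multiplicity divisible by $r$.

There are three kinds of *check pattern*:

- a *port* is a single label $(k,w,0)$;
- a *pair* consists of $(k_1,m_1,0)$ and $(k_2,m_2,1)$, with $m_1\ge k_2$ and $m_2\ge k_1$;
- a *star* consists of $(k_1,m_1,0)$ and $r$ copies of $(k_2,m_2,1)$, with $m_1\ge k_2$ and $m_2\ge\max(k_1,o)$.

A *scheme* is a finite multiset of patterns in which each label occurs equally often in variable patterns and in check patterns.

**Lemma 3.** *If some scheme contains a variable pattern with all $m_i\le0$, the decoder is trapped at expansion $\delta$.*

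*Proof.* Match equal labels to form a bipartite multigraph $B_0$. By the divisibility condition, we can join the $r$ marked edges of each star to a single variable. Let $B$ be a finite cover of $B_0$ without parallel edges or 4-cycles.

For some $\alpha'>0$, there are simple $(\gamma-1)$-regular graphs $H$ of arbitrarily large order $N$ in which every set $S$ of at most $\alpha'N$ vertices spans at most $2|S|$ edges. Random regular graphs have this property [16, Sec. 4.6].

Take one copy $B_u$ of $B$ for each vertex $u$ of $H$, and attach a new variable to every port. For each edge $uu'$ of $H$ and each port of $B$, join the corresponding new variables of $B_u$ and $B_{u'}$ by a new check of degree two. The resulting Tanner graph has column weight $\gamma$, row weights in $\{2,r+1\}$, no 4-cycles, and length proportional to $N$.

Each old variable has at least $\gamma-h$ unmarked edges, and distinct unmarked edges lead to distinct old checks. A set $S$ of at most $\alpha'N$ new variables is adjacent to at least $(\gamma-3)|S|$ new checks. So the graph is an $(\alpha'N,\delta)$-expander.

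Fix a vertex $u_0$ of $H$. Put errors on all variables, old and new, of the copies within distance $q$ of $u_0$. Their number is bounded independently of $N$. All row weights are even, so every message in $B_{u_0}$ equals $-w_j$ in iteration $j\le q$.

The graph covers the multigraph built in the same way from $B_0$, and the error pattern is a union of fibers. Parallel edges of that multigraph carry equal messages. Hence the $r$ marked edges of any star always carry equal messages.

We claim that $\omega_j\le k$ and $\varpi_j\le m$ on each edge of $B_{u_0}$ labelled $(k,m,f)$, for all $j\ge q$. The first bound holds at $j=q$, and it follows at $j+1$ from the second bound at $j$. For ports and pairs, the first bound at $j$ clearly gives the second. For a star with $r\ge3$, let $x\le k_1$ enter on the unmarked edge and $x'\le k_2$ on the marked ones. Since $r$ is odd, the unmarked edge receives $x'\le m_1$. Each marked edge receives
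$$\operatorname{sign}(x)\min(|x|,|x'|)\le\max(x,o)\le m_2.$$
This proves the claim.

Some erroneous variable therefore receives a nonpositive vector $\mathbf m$ in every iteration. Since $\Psi(-1;\mathbf m)\le\Psi(1;-\mathbf m)=-\Psi(-1;\mathbf m)$, its decision is always wrong. ∎

From now on, we assume that the decoder is not trapped at expansion $\delta$. Given a symbol $K>0$, call a variable pattern *lean* if:

- its level is in $[-K,K)$ and all $m_i$ are in $[-K,K]$;
- it has at most $h-r$ marks;
- each of its labels occurs at least $r$ times.

**Lemma 4.** *There are a symbol $K$ with $0<K\le w$ and a real price $p$ for each label such that $p(k,K,0)\le0$ for all $k\le K$, every pair and star has total price at most $0$, and every lean pattern has positive total price.*

*Proof.* Regard patterns as vectors of label counts. Let $\mathcal K$ be the cone generated by the check patterns and the negatives of the variable patterns. Call a symbol $K\in[-w,w]$ *available* if $(k,K,0)\in\mathcal K$ for all $k\le|K|$. The ports make $w$ available. Let $K$ be the least available symbol.

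If $K\le0$, put $k=\Phi(-1;K,\dots,K)\le0$. The variable pattern consisting of $\gamma$ labels $(k,K,0)$ lies in $\mathcal K$. Taking rational coefficients and clearing denominators gives a scheme containing it. This contradicts Lemma 3, so $K>0$.

Let $\mathcal C$ be the cone generated by pairs, stars and the single labels $(k,K,0)$ with $k\le K$. Then $\mathcal C\subseteq\mathcal K$. Suppose that a convex combination of lean patterns lies in $\mathcal C$. Lean patterns have more unmarked than marked labels, whereas pairs and stars do not. So some single label $(k,K,0)$ has a positive coefficient. It occurs in a lean pattern $P$ with positive coefficient, and hence $-K\le k<K$.

Scale the identity so that these coefficients are at least $r$ and $1$, respectively. In one copy of $P$, change $r$ labels $(k,K,0)$ to $(k,K,1)$. The result is still a variable pattern. The new combination of variable patterns equals $r\cdot(k,K,1)$ plus an element of $\mathcal C$. Thus the negative of the label $(k,K,1)$ lies in $\mathcal K$.

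For any $k_1\le K$, adding the pair $\{(k_1,k,0),(k,K,1)\}$ shows that $(k_1,k,0)\in\mathcal K$. So $k$ is available, contrary to the choice of $K$.

The convex hull of the lean patterns is therefore disjoint from $\mathcal C$. A separating linear functional gives $p$. ∎

All symbols below lie in $[-K,K]$. For $k<K$ and $\Lambda>0$, define
$$b_{k,\Lambda}(m)=\max_{m\le\tilde m\le K}\ \min_{f\in\{0,1\}}\Big(\frac{p(k,\tilde m,f)}\Lambda+f\Big).$$
This function is nonincreasing. For any $b=b_{k,\Lambda}$ and $\tilde b=b_{\tilde k,\tilde\Lambda}$, the prices of pairs and stars give
$$\Lambda b(\tilde k)+\tilde\Lambda\tilde b(k)\le\min(\Lambda,\tilde\Lambda),\tag{4}$$
$$\Lambda b(\tilde k)+r\tilde\Lambda\tilde b(k)\le r\tilde\Lambda\qquad\text{if }k\ge o.\tag{5}$$
Also $b(K)\le0$, and (4) implies $b(k)\le\frac12$.

Call symbols $k,k'<K$ *complementary* if $k'=\bar k$ or $k=k'=o$. Since $\Phi(-1;-\mathbf m)\le-\Phi(-1;\mathbf m)$, every input $\mathbf m$ then satisfies
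$$\Phi(-1;\mathbf m)\le k\quad\text{or}\quad\Phi(-1;-\mathbf m)\le k'.\tag{6}$$
The next lemma turns (6) into an inequality that does not involve $\Phi$.

**Lemma 5.** *For complementary $k,k'$, there are $\Lambda,\Lambda'>0$ and $\tau\in(0,1)$ such that, for all $m$,*
$$\max\big(\tau b_{k,\Lambda}(m),-2\big)+\max\big((1-\tau)b_{k',\Lambda'}(-m),-2\big)\ge\varepsilon-4\zeta.\tag{7}$$
*If $k=k'$, we can take $\Lambda=\Lambda'$ and $\tau=\frac12$.*

*Proof.* For $z=(m,f,f')$, put
$$G(z)=\max(\theta p(k,m,f),-3),\qquad G'(z)=\max(\theta'p(k',-m,f'),-3),$$
$$U(z)=G(z)+G'(z)+\tau f+(1-\tau)f'.$$
It suffices to find $\theta,\theta'>0$ and $\tau\in(0,1)$ with $U(z)\ge\varepsilon-4\zeta$ for all $z$. Indeed, taking $\Lambda=\tau/\theta$, $\Lambda'=(1-\tau)/\theta'$ and the minimizing flags then gives (7).

Suppose that there is no such choice. Fix $0<\theta_0<\theta_1$ so that $\theta_0|p|<\zeta$ for all prices and $\theta_1p\ge4$ for all positive prices. For $(\theta,\theta',\tau)$ in the box $[\theta_0,\theta_1]^2\times[\zeta,1-\zeta]$, let $\mu$ be the probability distribution proportional to $(\varepsilon-4\zeta-U(z))^+$. It depends continuously on the parameters. Let $g,g',e,e'$ be the means of $G,G',f,f'$ under $\mu$.

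By Brouwer's theorem, the map
$$(\theta,\theta',\tau)\mapsto(\theta+g+\zeta,\ \theta'+g'+\zeta,\ \tau+e-e'),$$
followed by projection onto the box, has a fixed point. We work at this point. Since $g>-\zeta$ when $\theta=\theta_0$, we have $g\ge-\zeta$, with equality unless $\theta=\theta_1$. The same holds for $g'$ and $\theta'$.

The mean of $U$ is below $\varepsilon-4\zeta$, so $\tau e+(1-\tau)e'<\varepsilon-2\zeta$. If $e\ne e'$, the larger of the two has weight $1-\zeta$ in this average. Hence $e,e'<\varepsilon-\zeta$. On the support of $\mu$, both $G$ and $G'$ lie in $[-3,4)$.

By Carathéodory's theorem, we can shrink the support to at most five points while keeping the four means. As $e+e'<1$, one of these points, $z_0$, has $f=f'=0$. Let $z_-$ and $z_+$ be points of the support with the least and the greatest $m$.

Form a list with $r\lfloor(\gamma-2r)\mu(z)/r\rfloor$ copies of each $z$, and bring its length to $\gamma-r$ by adding copies of $z_0$. Between $r$ and $6r$ copies are added. Complete it to a list $Q$ with $r$ copies of $z_-$, and to a list $Q'$ with $r$ copies of $z_+$. The counts in either list differ from $\gamma\mu$ by at most $14r$ in total.

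Turn $Q$ into labels $(k,m,f)$ and $Q'$ into labels $(k',-m,f')$. Each multiset meets the multiplicity conditions of a lean pattern, and has at most $(\varepsilon-\zeta)\gamma+r\le h-r$ marks.

Each also has nonpositive price. If $\theta=\theta_1$, every label from $Q$ has nonpositive price, because $G<4$. Otherwise $g=-\zeta$, and $\theta$ times the total price is at most $-\zeta\gamma+4\cdot14r\le0$. The argument for $Q'$ is the same.

Let $\mathbf m$ be the list of $m$-values of $Q$ with one copy of $z_-$ removed. After sorting, any $\gamma-1$ values from $Q$ are coordinatewise at most $\mathbf m$, and any $\gamma-1$ values from $Q'$ are at least $\mathbf m$. By (6), one of the two multisets is a lean pattern. This contradicts Lemma 4.

If $k=k'$, apply the same argument with $\theta=\theta'$ and $\tau=\frac12$ imposed. The symmetry $(m,f,f')\mapsto(-m,f',f)$ of $U$ then gives $g=g'$ and $e=e'$. ∎

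### B. Proof of necessity in Theorem 2

Take $r=1$ and $\zeta=56/\gamma$, and put $\varepsilon'=\varepsilon-4\zeta$. By hypothesis, $\varepsilon'>\varepsilon_q\ge\frac14$. Number the symbols in $[-K,K]$ as $1,\dots,q'$, where $2\le q'\le q$. We show that $\varepsilon'\le\varepsilon_{q'}$, which is a contradiction because $\varepsilon_{q'}\le\varepsilon_q$.

Apply Lemma 5 once to each pair $\{k,q'-k\}$. Let $B_k$ be the positive part of the resulting function at $k$, and let $\tau_k$ be its weight. Then $\tau_k+\tau_{q'-k}=1$, and
$$\tau_kB_k(m)+\tau_{q'-k}B_{q'-k}(q'+1-m)\ge\varepsilon'.\tag{8}$$
Moreover $B_k(q')=0$ and $B_k(m)\le\frac12$ for $m\ge k$. Together with (4), this gives $B_k(m)\le(1-B_m(k))^+$ for $k<m<q'$.

**Case 1: $q'=2$.** Inequality (8) gives $\varepsilon'\le\frac14$.

In the other cases, put $x=\tau_{q'-1}$ and $u=(1-\varepsilon'/x)^+$. Taking $k=m=1$ in (8) gives $x\le1-2\varepsilon'<\frac12$. Taking $k=1$ and $m=q'$ gives $B_{q'-1}(1)\ge\varepsilon'/x$, so $B_1(q'-1)\le u$.

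**Case 2: $q'=3$.** Taking $k=1$ and $m=2$ gives $\varepsilon'\le(1-x)u+x/2$. This forces $u>0$, and then it reads $x/2+\varepsilon'/x\le1$. The left side decreases on $(0,\frac12]$, so the inequality also holds at $x=1-2\varepsilon'$. This yields $4\varepsilon'^2+2\varepsilon'-1\le0$, that is, $\varepsilon'\le\varepsilon_3$.

**Case 3: $q'=4$.** Taking $k=1$ and $m=3$ gives $B_3(2)\ge(\varepsilon'-(1-x)u)/x$, so $B_2(3)\le u/x$. Taking $k=m=2$ gives $2\varepsilon'-\frac12\le u/x$. Thus $u>0$ and $u/x=(x-\varepsilon')/x^2$, which increases on $(0,2\varepsilon']$. Setting $x=1-2\varepsilon'$ yields
$$(4\varepsilon'-1)(1-2\varepsilon')^2\le2(1-3\varepsilon'),$$
that is, $\varepsilon'\le\varepsilon_4$. ∎

### C. Proof of necessity in Theorem 1

Take $\varepsilon=\frac12-\eta$ and $\zeta=\eta/8$. Put $\xi=3\eta$ and $\nu=9\eta\le0.0018$.

Let $k_0=o$, and let $k_1<\dots<k_{I+1}=K$ be the nonnegative symbols up to $K$. Then $q>2I$. For $0\le i\le I$, the symbols $k_i$ and $k_i'=-k_{i+1}$ are complementary. Let $\Lambda_i,\Lambda_i',\tau_i$ be given by Lemma 5, and put
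$$\phi_i=1-2b_{k_i,\Lambda_i},\qquad\psi_i=1-2b_{k_i',\Lambda_i'},\qquad s_i=\frac{\tau_i}{1-\tau_i}.$$
Since $k_0=k_0'$, we may take $s_0=1$. The functions $\phi_i$ and $\psi_i$ are nondecreasing, and they are nonnegative from $k_i$ and $k_i'$ on, respectively.

If one product in (7) is below $-2$, the other exceeds $2$. Hence
$$s_i(\phi_i(m)-\xi)\le\xi-\psi_i(-m)\qquad\text{whenever }s_i\phi_i(m)>-3\text{ and }\psi_i(-m)>-3.\tag{9}$$
Taking $m=k_{i+1}$ gives $s_i(\phi_i(k_{i+1})-\xi)\le\xi$. As $\phi_I(K)\ge1$, it follows that $s_I\le\nu$. We will show that the descent from $s_0=1$ to $s_I\le\nu$ must be slow.

Let $i_*$ be the last index with $s_{i_*}\ge\frac12$. We discard the earlier indices and replace $s_{i_*}$ by $\frac12$. This is legitimate because, at the index $i_*$, we use (9) only to obtain nonnegative upper bounds on its left side. Such bounds survive a decrease of $s_{i_*}$. Now every $s_i$ is at most $\frac12$.

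Write $x_{i,l}=\phi_i(k_l)$ and $R_{i,l}=\Lambda_i/\Lambda_l$. Then
$$0\le x_{i,i+1}\le\dots\le x_{i,I+1},\qquad x_{i,i+1}\le\nu/s_i,\qquad x_{i,I+1}\ge1.\tag{10}$$

**Lemma 6.** *Let $i<l\le I$ and $R_{i,l}/r\le R\le\max(R_{i,l},1)$. Put*
$$Z=\nu+s_l\big(1-R(1-x_{i,l})\big).$$
*If $Z\le1$, then $s_ix_{i,l+1}\le Z$. In particular, $Z\ge0$ in all cases.*

*Proof.* We first show that $-\phi_l(k_i)\le1-R(1-x_{i,l})$. For $R=R_{i,l}$ this follows from (4), and for $R=R_{i,l}/r$ from (5). If $R_{i,l}<1$, then (4) also gives $-\phi_l(k_i)\le R_{i,l}x_{i,l}\le x_{i,l}$, which is the case $R=1$. The inequality is affine in $R$, so it holds on the whole interval. Thus $-s_l\phi_l(k_i)\le Z-\nu$.

Assume that $Z\le1$, and put $Y=\psi_l(k_i')$. Since $k_l'\le k_i'\le-k_i$, inequality (9) at the index $l$ gives
$$0\le Y\le\psi_l(-k_i)\le Z-\nu+\tfrac32\xi\le1.$$
By (4), $\Lambda_l'Y+\Lambda_i'\psi_i(k_l')\ge|\Lambda_l'-\Lambda_i'|$. As $0\le Y\le1$, this implies $\psi_i(k_l')\ge-Y$.

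Now (9) at the index $i$, with $m=k_{l+1}$, gives $s_i(x_{i,l+1}-\xi)\le\xi+Y$. Hence $s_ix_{i,l+1}\le Z-\nu+3\xi=Z$. ∎

**Lemma 7.** *Let $T=(\ln r)/(2000\nu^2)$. Suppose that $s=s_i\ge\frac14$ and that $s_l\le s$ for all $l>i$. Then $s_l>s-2\nu$ for some $l>i+T$.*

*Proof.* Call an index $l\ge i$ *high* if $s_l>s-2\nu$, and *low* otherwise. High indices have $s_l\ge\frac15$, and $I$ is low.

Suppose that $u<l$ are both high and $x_{u,l}\le\frac12$. Lemma 6 with $R=\max(R_{u,l},1)$ gives
$$s_u(x_{u,l+1}-x_{u,l})+\tfrac12s_l(R-1)\le\nu+(s_l-s_u)x_{u,l}\le2\nu.$$
Both terms on the left are nonnegative, so
$$x_{u,l+1}\le x_{u,l}+10\nu,\qquad R_{u,l}\le1+20\nu.\tag{11}$$
Let $W=\lfloor1/(20\nu)\rfloor\ge1/(25\nu)$. Since $x_{u,u+1}\le5\nu$, repeated use of (11) shows that
$$R_{u,l}\le1+20\nu\quad\text{if }u,u+1,\dots,l\text{ are high and }l-u\le W.\tag{12}$$

Assume that no high index exceeds $i+T$. We prove by induction on $l=i,\dots,I$ that
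$$x_{i,l+1}\le\tfrac32,\qquad\text{and}\qquad x_{i,l+1}\le\tfrac12\ \text{ if }l\text{ is low}.$$
For $l=I$, this contradicts (10). The case $l=i$ follows from (10), so let $l>i$.

**Case 1: $l$ is high.** Let $u$ begin the run of consecutive high indices that contains $l$. Either $u=i$, or $u-1$ is low and so $x_{i,u}\le\frac12$. In both cases $R_{i,u}\le1+20\nu$, using (11) in the second. Splitting the run into pieces of length at most $W$ and using (12), we obtain
$$\ln R_{i,l}\le20\nu(2+T/W)\le40\nu+\tfrac14\ln r\le\tfrac13\ln r\le\ln(r/2).\tag{13}$$
With $R=R_{i,l}/r\le\frac12$, we have $Z\le\nu+\frac54s\le\frac32s\le1$. Lemma 6 gives $x_{i,l+1}\le\frac32$.

**Case 2: $l-1$ and $l$ are low.** Here $x_{i,l}\le\frac12$. With $R=\max(R_{i,l},1)$, we have $Z\le\nu+s_l/2\le s/2$. So $x_{i,l+1}\le\frac12$.

**Case 3: $l-1$ is high and $l$ is low.** Apply $Z\ge0$ to the indices $l-1,l$ with $R=R_{l-1,l}$. Since $x_{l-1,l}\le\frac12$, we get
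$$s_lR_{l-1,l}\le2(\nu+s_l)\le2s.$$
Also $R_{i,l-1}\le r/2$, by (13), or trivially if $l-1=i$. Hence $s_lR_{i,l}\le rs$. We may therefore use Lemma 6 for $i,l$ with
$$R=\min\big(\max(R_{i,l},1),\ s/s_l\big)\ge1,$$
for which $Z\le\nu+s_l+s/2\le1$. Since $x_{i,l}\le x_{i,l+1}$, the lemma gives
$$(s-s_lR)(1-x_{i,l+1})\ge s-s_l-\nu\ge\tfrac12(s-s_l)>0.$$
As $0\le s-s_lR\le s-s_l$, it follows that $x_{i,l+1}\le\frac12$. ∎

Start at $i=i_*$, where $s_i=\frac12$. After each application of Lemma 7, move to an index that maximizes $s_l$ over $l>i+T$. At the new index, $s$ again dominates all later values, and it has fallen by less than $2\nu$. The lemma can therefore be applied at least $1/(8\nu)$ times. Consequently,
$$q>2I\ge\frac T{4\nu}=\frac{\ln r}{8000\cdot729\,\eta^3}>10^{-7}\eta^{-3}\ln r.$$
This proves Theorem 1(b). ∎
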